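# The Approximation Threshold of Min-Max Multiway Cut with k Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well Min-max multiway cut can be approximated by a factor that depends only on the number $k$ of terminals. We give a polynomial-time $k/2$-approximation algorithm, and show that for each fixed $k\ge 3$ any better factor would give a constant-factor algorithm for balanced cuts. By a 2026 preprint of Bonnet, this would imply P = NP. Independently of that preprint, it would contradict the Small-Set Expansion Hypothesis.

Under either hardness assumption and for fixed $k$, we also determine exactly which per-terminal guarantees are achievable when each terminal has its own bound. We show that the threshold for the out-capacity objective in directed graphs is $k$, and that the threshold for the $\ell_p$ norm of the capacities, $p>1$, is $(\frac12+o(1))k^{1-1/p}$ as $k$ grows.

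## 1 Introduction

An instance of Min-max multiway cut consists of an undirected graph $G=(V,E)$ on $n$ nodes, rational capacities $c(e)\ge0$, and terminals $x_1,\dots,x_k$. We write $\delta(S)$ for the capacity of the edges with exactly one end in $S$. The task is to choose a *multiway cut*, that is, a partition $S_1,\dots,S_k$ of $V$ with $x_i\in S_i$, for which $\max_i\delta(S_i)$ is smallest.

Svitkina and Tardos [15] introduced the problem as a model of data placement. The terminals are servers, the other nodes are data items, and $\delta(S_i)$ is the traffic handled by server $i$. They gave an $O(\log^3 n)$-approximation, which Bansal et al. [1] improved to $O(\sqrt{\log n\log k})$. These guarantees deteriorate as data is added, even if the set of servers never changes. We ask for the best guarantee that is independent of the amount of data.

Three side observations in [15] bear on this question. The isolating cut heuristic of Dahlhaus et al. [8] is a $(k-1)$-approximation. An optimal solution of the traditional, min-sum, multiway cut problem can be off by a factor of $k/2$. Finally, the linear program of Călinescu, Karloff and Rabani [4] has a gap of $k/2$ on a star. The second observation suggests an algorithm, since a $\gamma$-approximation for the min-sum problem is a $\gamma k/2$-approximation for the min-max problem. This gives $18/11$ for three terminals [10] and about $0.64k$ for large $k$ [3]. It cannot reach $k/2$, because the min-sum problem is APX-hard for every $k\ge3$ [8].

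On the negative side, exact optimization is NP-hard for $k\ge4$ [15]. Bansal et al. [1] showed that a $k^{1-\epsilon}$-approximation would give unexpectedly good algorithms for balanced partitioning. Chandrasekaran and Wang [6] studied the $\ell_p$ norm of $(\delta(S_1),\dots,\delta(S_k))$. They gave an $O(k^{1-1/p})$-approximation, and ruled out the factor $k^{1-1/p-\epsilon}$ under the Small-Set Expansion Hypothesis (SSEH). Approximations for general norms, with factors that depend on $n$, appear in [5]. To our knowledge, the optimal factor for the min-max problem was not known for any $k\ge3$.

**Our results.** The optimal factor is $k/2$. In Section 2.1 we find a multiway cut in which every part has capacity at most the value of the min-sum linear program. This gives a $k/2$-approximation, in time polynomial in both $k$ and the size of the graph. The algorithm uses two rounding rules, and we show that they cannot both fail.

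In Section 2.2 we show that, for any one fixed $k\ge3$, a better factor gives a constant-factor algorithm for balanced cuts. The reduction replaces the center of the star by a Cartesian power of the graph to be cut. Constant-factor algorithms for balanced cuts do not exist under SSEH [13]. They also do not exist unless P = NP, by a recent preprint of Bonnet [2] that builds on a preprint of OpenAI [12]. All our lower bounds are for fixed $k$ and hold under either assumption.

Section 3 treats three variants. The first is the version of [15] with a separate bound $B_i$ for each terminal. The factor $k/2$ is achievable here too. More generally, we characterize the vectors $(\rho_1,\dots,\rho_k)$ for which one can guarantee $\delta(S_i)\le\rho_iB_i$: stars turn out to be the only obstruction. The second variant charges each part of a directed graph for its outgoing arcs, and has threshold exactly $k$. The third minimizes a monotone norm of the capacities. For this variant we give upper and lower bounds, in terms of one parameter of the norm, whose ratio tends to 1 as the parameter grows.

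## 2 Min-Max Multiway Cut with k Terminals

### 2.1 Approximation Algorithm

Call a set *$i$-isolating* if $x_i$ is the only terminal in it. The heuristic of [8] takes a cheap isolating set for all terminals but one, and gives everything else to the remaining terminal. This works well when the isolating sets are very cheap. The difficult case is when their capacities are close to the optimum, since the last terminal may have to pay for all of them.

Our observation is that expensive isolating sets are useful in another way. They consume most of each terminal's budget in the linear program, and so leave little room for level sets that are much more expensive. Each terminal can then afford a large level set, and these sets cover the graph.

**Definition 1.** *A* fractional multiway cut *assigns a probability vector $y(v)\in\mathbb R^k$ to each node $v$, with $y(x_i)=e_i$, the $i$-th unit vector. The* load *of terminal $i$ is*
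$$f_i=\sum_{uv\in E}c(uv)\,|y_i(u)-y_i(v)|.$$
*Its* level sets *are $L_i(\theta)=\{v: y_i(v)>\theta\}$ for $0\le\theta<1$.*

This is the relaxation of [4]. A multiway cut is a fractional one with $f_i=\delta(S_i)$, and we can minimize $\sum_if_i$ or $\max_if_i$, or impose bounds $f_i\le B_i$, by linear programming. Each $L_i(\theta)$ is $i$-isolating. As a function of $\theta$, it is constant on each of at most $n$ intervals of the form $[a,b)$, and
$$f_i=\int_0^1\delta(L_i(\theta))\,d\theta. \tag{1}$$
The coordinates of $y(u)-y(v)$ sum to zero, so for every $i$,
$$|y_i(u)-y_i(v)|\le\tfrac12\sum_j|y_j(u)-y_j(v)|. \tag{2}$$

The algorithm, shown in Figure 1, receives $y$ and targets $R_i\ge f_i$. By (1), the numbers $\lambda_i$ that it computes satisfy $\lambda_i\le f_i\le R_i$. In particular, the thresholds in step 3 exist.

> 1. For each $i$, let $M_i$ be a level set of terminal $i$ of minimum capacity. Let $\lambda_i=\delta(M_i)$ and $\Lambda=\sum_i\lambda_i$.
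> 2. If $\Lambda-\lambda_j\le R_j$ for some $j$, set $A_i=M_i$ for $i\ne j$ and $A_j=V\setminus\bigcup_{i\neq j}M_i$. Go to step 4.
> 3. For each $i$, let $\theta_i$ be the smallest $\theta$ with $\delta(L_i(\theta))\le R_i$, and set $A_i=L_i(\theta_i)$. If $\bigcup_iA_i\ne V$, report failure.
> 4. For each pair $i<j$ in turn: if $\delta(A_i\setminus A_j)\le\delta(A_i)$, replace $A_i$ by $A_i\setminus A_j$; otherwise replace $A_j$ by $A_j\setminus A_i$. Return the resulting sets.

**Fig. 1.** Rounding algorithm

**Theorem 1.** *For any fractional multiway cut, the algorithm with all targets equal to $R=\frac12\sum_if_i$ returns a multiway cut with $\delta(S_i)\le R$ for every $i$.*

We first check step 4, which is the uncrossing step of [15] in the form used in [6]. We then record what a failure would imply.

**Lemma 1.** *If $A_1,\dots,A_k$ cover $V$ and each $A_i$ is $i$-isolating, then step 4 returns a multiway cut with $\delta(S_i)\le\delta(A_i)$ for all $i$.*

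*Proof.* The cut function satisfies $\delta(A\setminus A')+\delta(A'\setminus A)\le\delta(A)+\delta(A')$. So whichever replacement is made, no capacity increases. A replacement preserves the union of the sets and removes no terminal. It makes the current pair disjoint, and the pair stays disjoint because sets only shrink. □

**Lemma 2.** *The algorithm either returns a multiway cut with $\delta(S_i)\le R_i$ for all $i$, or it fails. If it fails, then*

- *(a) $\Lambda-\lambda_i>R_i$ for all $i$;*
- *(b) $\sum_i\theta_i\ge1$;*
- *(c) $(1-\theta_i)\lambda_i+\theta_iR_i\le f_i$ for all $i$, with strict inequality when $\theta_i>0$.*

*Proof.* In step 2 the set $A_j$ is $j$-isolating, and $\delta(A_j)\le\sum_{i\ne j}\lambda_i\le R_j$. Hence, whenever step 4 is reached, the sets $A_i$ are isolating, cover $V$, and satisfy $\delta(A_i)\le R_i$. Lemma 1 gives the first claim.

Suppose that the algorithm fails. Then step 2 did not apply, which is (a). Some node $v$ was left uncovered in step 3, so $y_i(v)\le\theta_i$ for all $i$, and summing gives (b). The integrand in (1) exceeds $R_i$ on $[0,\theta_i)$ and is at least $\lambda_i$ elsewhere, which gives (c). □

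*Proof (of Theorem 1).* By (2) we have $f_i\le R$, so the targets are admissible. Suppose that the algorithm fails, and let $\lambda^*=\max_i\lambda_i\le R$. Using (b), (c) and (a), in this order,
$$R-\lambda^*\;\le\;\sum_i\theta_i(R-\lambda_i)\;\le\;\sum_i(f_i-\lambda_i)\;=\;2R-\Lambda\;<\;R-\lambda^*,$$
a contradiction. □

If $y$ minimizes $\sum_i f_i$, then $R$ is the value of the min-sum linear program. Thus in polynomial time we can make every part's capacity at most the *total* capacity of an optimal min-sum multiway cut, although computing that total is NP-hard.

**Theorem 2.** *Min-max multiway cut has a polynomial-time $k/2$-approximation algorithm. For every $k\ge2$, the integrality gap of the relaxation that minimizes $\max_if_i$ is exactly $k/2$.*

*Proof.* Apply Theorem 1 to an optimal solution of this relaxation, and note that $R\le\frac k2\max_if_i$. The matching example is the one in [15]: join a single non-terminal to all terminals by unit edges. Every multiway cut has a part of capacity $k-1$, while placing the center at $(1/k,\dots,1/k)$ gives loads $2(k-1)/k$. □

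### 2.2 Hardness of Approximation

We now turn the star into a computational lower bound. The source problem is a weak form of balanced separator.

**Definition 2.** *A* balanced cut algorithm *is a polynomial-time algorithm with the following property, for some constants $0<\beta\le1/4$ and $C\ge1$. Its input is a graph $H$ with node set $U$ and rational capacities, a rational probability measure $\mu$ on $U$, and a rational number $w>0$. Whenever some $W\subseteq U$ has*
$$1/3\le\mu(W)\le2/3\quad\text{and}\quad\delta_H(W)\le w,$$
*it returns a set $T$ with $\beta\le\mu(T)\le1-\beta$ and $\delta_H(T)\le Cw$. A task is* separator-hard *if a polynomial-time algorithm for it yields a balanced cut algorithm.*

**Theorem 3.** *For every fixed $k\ge3$ and $\alpha<k/2$, approximating Min-max multiway cut with $k$ terminals within a factor $\alpha$ is separator-hard.*

Before the proof, we show that separator-hard tasks are intractable. Either of the following results suffices.

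- Raghavendra, Steurer and Tulsiani [13, Theorem 3.5 with $q=2$; see also Corollary 3.6]. Let $\mu$ be proportional to the weighted degrees. For all constants $\beta>0$ and $C$, under SSEH no polynomial-time algorithm distinguishes graphs having a set $W$ with $\mu(W)=1/2$ and $\delta_H(W)\le w$ from graphs in which every $T$ with $\beta\le\mu(T)\le1-\beta$ has $\delta_H(T)>Cw$.
- Bonnet [2]. For every fixed $r>1$, it is NP-hard to approximate the carving-width of an unweighted graph within a factor $r$.

Here a *carving* of $H$ is a tree whose leaves are the nodes of $H$ and whose internal nodes have degree 3. Each edge of the tree defines a cut of $H$, and the width of the carving is the largest capacity of these cuts. The *carving-width* of $H$ is the minimum width of a carving.

**Lemma 3.** *If a balanced cut algorithm exists, then SSEH is false and carving-width has a constant-factor approximation. By [2], the latter implies P = NP.*

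*Proof.* The first claim is immediate from [13]. For the second we use a standard recursion (see [11, 14]). Let $w\ge1$ be at least the carving-width of $H$, so that all degrees are at most $w$. Put $K=Cw/\beta\ge4w$. We show how to split any $Z\subseteq U$ with $|Z|\ge2$ and $\delta_H(Z)\le K$ into two nonempty sets of capacity at most $K$.

If $\delta_H(Z)\le3w$, split off any one node. Otherwise, for $v\in Z$ let $\mu(v)$ be the number of edges from $v$ to $U\setminus Z$, divided by $\delta_H(Z)$. Let $\mu$ vanish outside $Z$. Every node has measure less than $1/3$.

Some edge of an optimal carving has measure at least $1/3$ on both sides. If not, direct every edge of the tree toward its side of measure above $2/3$, and consider a sink. The sink cannot be a leaf, and if it is internal then its three branches have total measure less than 1.

So the balanced cut algorithm returns a set $T$. Both $Z\cap T$ and $Z\setminus T$ are nonempty, and each has capacity at most $(1-\beta)\delta_H(Z)+Cw\le K$.

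Splitting recursively from $Z=U$ gives a carving of width at most $K$. We try $w=1,2,\dots$, abandon a value when a call fails or exceeds its time bound, and return the first carving of width at most $Cw/\beta$ that we obtain. □

We describe the reduction for weighted stars, since Section 3 needs them.

**Definition 3.** *A* star *is a pair $(\lambda,q)$, where $\lambda\in\mathbb R^k$ is nonnegative and $q\in\mathbb R^k$ is a probability vector. We write*
$$D_i=\sum_{j\ne i}\lambda_j,\qquad b_i=(1-q_i)\lambda_i+q_iD_i.$$

The pair describes a graph with one non-terminal, joined to each $x_i$ by an edge of capacity $\lambda_i$. Terminal $i$ pays $D_i$ if it receives the center. Its load is $b_i$ if the center is placed fractionally at $q$.

**Lemma 4.** *Fix $k\ge2$, a star $(\lambda,q)$, and constants $B_i>b_i$ and $0\le R_i<D_i$. The following task is separator-hard: given a graph that has a multiway cut with $\delta(S_i)\le B_i$ for all $i$, find a multiway cut with $\delta(S_i)\le R_i$ for all $i$.*

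*Proof.* The inequalities are strict, so we may take $\lambda$ to be rational. Let $\Lambda=\sum_i\lambda_i$. Choose a rational $0<\eta\le1/k$ such that, for all $i$,
$$b_i+(\Lambda+1)\eta\le B_i\qquad\text{and}\qquad(1-\eta)D_i>R_i.$$
Choose an integer $d\geq 1$ with $(2/3)^d\le\eta$.

Given $(H,\mu,w)$, we build a graph $G$ whose non-terminals are the tuples in $U^d$. Let $\mu^d$ be the product measure. There are two kinds of edges.

- Each tuple $u$ is joined to each terminal $x_i$ by a *terminal edge* of capacity $\lambda_i\mu^d(u)$.
- If $u$ and $u'$ differ only in coordinate $r$, and $u_ru'_r$ is an edge of $H$, they are joined by an *inner edge* of capacity
$$\frac{\eta}{dw}\;c_H(u_ru'_r)\prod_{s\ne r}\mu(u_s).$$

Since $d$ is a constant, $G$ has polynomial size. Attaching all terminals to all nodes follows [1, 15]. The purpose of the power is to turn one balanced cut into a partition with many small pieces.

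For a multiway cut of $G$, let $m_i=\mu^d(S_i\cap U^d)$, and let $\partial(S_i)$ be the capacity of the inner edges leaving $S_i$. Then
$$\delta(S_i)=(1-m_i)\lambda_i+m_iD_i+\partial(S_i). \tag{3}$$

Suppose that $H$ has a set $W$ as in Definition 2. Divide $U^d$ into $2^d$ cells according to which coordinates lie in $W$. Each cell has measure at most $(2/3)^d\le\eta$. The inner edges between different cells have total capacity $d\cdot\frac{\eta}{dw}\delta_H(W)\le\eta$.

Lay the cells out as consecutive intervals in $[0,1)$, with lengths equal to their measures. Give a cell to terminal $i$ if its left end lies in $[\sum_{j<i}q_j,\sum_{j\le i}q_j)$. Then $|m_i-q_i|\le\eta$, and (3) gives $\delta(S_i)\le b_i+\Lambda\eta+\eta\le B_i$. So $G$ satisfies the promise, and an algorithm for the task returns a multiway cut with $\delta(S_i)\le R_i$ for all $i$.

In this returned cut, let $j$ maximize $m_j$, so that $m_j\ge1/k\ge\eta$. If $m_j\ge1-\eta$, then (3) gives $\delta(S_j)\ge(1-\eta)D_j>R_j$, which is impossible. Therefore $m_j(1-m_j)\ge\eta(1-\eta)\ge\eta/2$.

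A *line* of $U^d$ is obtained by fixing all coordinates but one. Each line is a copy of $U$, and its intersection with $S_j$ is a set $T\subseteq U$. Choose a line at random, with the free coordinate uniform and the other coordinates drawn independently from $\mu$. By the definition of the inner edges,
$$\mathbb E\,\delta_H(T)=\frac w\eta\,\partial(S_j)\le\frac{R_jw}{\eta}. \tag{4}$$

The Efron–Stein inequality [9] says that the variance of a function of independent variables is at most the sum, over the variables, of its expected variance when only that variable varies. Apply it to the indicator of $S_j$, and put $\beta=\eta/(4d)$. We get
$$\mathbb E\big[\mu(T)(1-\mu(T))\big]\ge\frac{m_j(1-m_j)}{d}\ge2\beta.$$
The quantity in brackets is at most $1/4$, so it is at least $\beta$ with probability at least $4\beta$. On this event $\beta\le\mu(T)\le1-\beta$. By (4), some line in this event has $\delta_H(T)\le R_jw/(4\beta\eta)$.

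We find such a line by examining all $d|U|^{d-1}$ lines. This is a balanced cut algorithm with $C=\max\{1,\max_iR_i/(4\beta\eta)\}$. □

*Proof (of Theorem 3).* Take $\lambda_i=1$ and $q_i=1/k$, so that $D_i=k-1$ and $b_i=2(k-1)/k$. Since $\alpha<k/2$, there is a $B>2(k-1)/k$ with $\alpha B<k-1$. An $\alpha$-approximation algorithm solves the task of Lemma 4 with $B_i=B$ and $R_i=\alpha B$. □

*Remark.* The consequence P = NP already follows from an $\alpha$-approximation for unit capacities. In the calls made for carving-width, the capacities of $G$ become polynomially bounded integers after scaling. Each edge can then be replaced by parallel paths of length two. Any multiway cut of $G$ extends to the new graph with the same capacities, and restricting a multiway cut of the new graph to $G$ increases none of them.

## 3 Nonuniform Bounds, Directed Graphs and Other Norms

The algorithm and the reduction are both governed by stars. In this section we use this to obtain matching or nearly matching bounds for three variants.

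### 3.1 Nonuniform Bounds

In the nonuniform problem of [15], the input includes bounds $B_1,\dots,B_k$, and we are promised a multiway cut with $\delta(S_i)\le B_i$ for all $i$. For a rational vector $\rho$ with all $\rho_i\ge1$, a *$\rho$-approximation* must return a multiway cut with $\delta(S_i)\le\rho_iB_i$ for all $i$.

**Definition 4.** *A star* obstructs *$\rho$ if $\rho_ib_i<D_i$ for all $i$.*

In other words, whichever terminal receives the center exceeds its fractional load by more than the permitted factor.

**Theorem 4.** *If no star obstructs $\rho$, there is a polynomial-time $\rho$-approximation. If some star obstructs $\rho$, then for this fixed $k$ and $\rho$, finding a $\rho$-approximation is separator-hard.*

*Proof.* Given an obstructing star, choose rational $B_i>b_i$ with $\rho_iB_i<D_i$, and apply Lemma 4.

For the first claim, compute a fractional multiway cut with $f_i\le B_i$, and run the algorithm of Figure 1 with $R_i=\rho_iB_i$. We show that a failure produces an obstructing star. Its capacities are the numbers $\lambda_i$ from step 1. By Lemma 2(b), there is a probability vector $q$ with $q_i\le\theta_i$ for all $i$. By Lemma 2(a), $D_i>R_i$.

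If $\theta_i=0$, then $q_i=0$ and $\rho_ib_i=\rho_i\lambda_i\le R_i<D_i$. If $\theta_i>0$, then Lemma 2(c) and $\lambda_i\le R_i$ give
$$(1-q_i)\lambda_i+q_iR_i\le(1-\theta_i)\lambda_i+\theta_iR_i<B_i.$$
In particular $B_i>0$, and
$$R_ib_i=(1-q_i)\lambda_iR_i+q_iD_iR_i\le D_i\big((1-q_i)\lambda_i+q_iR_i\big)<D_iB_i.$$
Dividing by $B_i$ gives $\rho_ib_i<D_i$. So $(\lambda,q)$ obstructs $\rho$. □

The criterion no longer refers to graphs, and it has a convenient sufficient condition.

**Theorem 5.** *Let $k\ge3$ and $s_i=1-1/\rho_i$. There is a polynomial-time $\rho$-approximation whenever*
$$\sum_is_i+\frac1{k-2}\Big(\sum_i\sqrt{s_i}\Big)^2\ge2(k-1). \tag{5}$$
*In particular, there is one for $\rho_1=\dots=\rho_k=k/2$.*

*Proof.* Suppose that a star obstructs $\rho$, and scale it so that $\sum_i\lambda_i=1$. Then $D_i=1-\lambda_i$ and $D_i-b_i=(1-q_i)(1-2\lambda_i)$. The obstruction condition is $D_i-b_i>s_iD_i$. It forces $1-2\lambda_i>0$ and
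$$1-q_i>s_i\,\frac{1-\lambda_i}{1-2\lambda_i}=\frac{s_i}2+\frac{s_i}{2(1-2\lambda_i)}.$$
Sum over $i$. The left side sums to $k-1$. Since $\sum_i(1-2\lambda_i)=k-2$, the Cauchy–Schwarz inequality gives
$$\sum_i\frac{s_i}{1-2\lambda_i}\ge\frac{(\sum_i\sqrt{s_i})^2}{k-2}.$$
This contradicts (5), so Theorem 4 applies. For $\rho_i=k/2$ we have $s_i=(k-2)/k$, and (5) holds with equality. □

For example, with three terminals, condition (5) allows both $(\frac32,\frac32,\frac32)$ and $(1,3,3)$. So one designated server can be kept within its bound while the other two stay within three times theirs.

*Remark.* Apart from (1), the algorithmic parts of Theorems 4 and 5 use only the inequality in Lemma 1, symmetry, and subadditivity. They therefore hold for any nonnegative symmetric submodular function in place of $\delta$, such as a hypergraph cut function. One takes (1) as the definition of $f_i$, which gives the convex relaxation of Chekuri and Ene [7].

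### 3.2 Directed Graphs

In the application, requests have a direction, and we may wish to charge a server only for those it sends. Given a directed graph, let $\delta^+(S)$ be the capacity of the arcs leaving $S$. We seek a partition with $x_i\in S_i$ that minimizes $\max_i\delta^+(S_i)$. Charging for incoming arcs is the same problem on the reversed graph.

**Theorem 6.** *The directed problem has a polynomial-time $k$-approximation algorithm. For every fixed $k\ge2$ and $\alpha<k$, approximating it within a factor $\alpha$ is separator-hard.*

*Proof.* Let $B^*$ be the optimum. Each arc between different parts leaves exactly one part. So the underlying undirected graph has a multiway cut of total capacity at most $kB^*$, and the min-sum linear program has value at most $kB^*$. Theorem 1 gives a partition with $\delta^+(S_i)\le\delta(S_i)\le kB^*$.

For hardness, use the construction of Lemma 4 with $\lambda_i=1$ and $q_i=1/k$. Direct each terminal edge toward its terminal, and replace each inner edge by two opposite arcs of the same capacity. Equation (3) becomes
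$$\delta^+(S_i)=m_i(k-1)+\partial(S_i).$$
The proof of the lemma now applies with $D_i=k-1$ and with $b_i$ replaced by $(k-1)/k$. The ratio of these two numbers is $k$, and we conclude as in Theorem 3. □

### 3.3 Other Norms

Let $N$ be a norm on $\mathbb R^k$ that is monotone on nonnegative vectors, and consider minimizing $N(\delta(S_1),\dots,\delta(S_k))$. Define
$$\nu=\min_jN(e_j),\qquad\kappa=\max_{a\ge0,\ a\ne0}\frac{\nu\sum_ia_i}{N(a)}.$$
The parameter $\kappa$ acts as an effective number of terminals. For the $\ell_p$ norm it equals $k^{1-1/p}$.

**Theorem 7.** *Fix $k\geq 2$ and a monotone norm $N$ that can be evaluated in polynomial time to any given precision. For every fixed $\epsilon>0$ there is a polynomial-time approximation algorithm with factor $(1+\sqrt{\kappa/2})^2+\epsilon$. Achieving any fixed factor below $(\kappa-1)/2$ is separator-hard.*

Both bounds are $(\frac12+o(1))\kappa$ as $\kappa\to\infty$. The algorithm uses a second rounding procedure, which concentrates the large loss on one terminal of our choice.

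**Lemma 5.** *Given a fractional multiway cut, an index $j$, and a rational $t>1$, we can find in polynomial time a multiway cut with*
$$\delta(S_i)\le tf_i\ \ (i\ne j),\qquad\delta(S_j)\le\frac{t}{t-1}\cdot\frac12\sum_if_i.$$

*Proof.* For $i\ne j$, let $\Theta_i=\{\theta\in[0,1):\delta(L_i(\theta))\le tf_i\}$. This is a finite union of intervals of the form $[a,b)$. By (1) and Markov's inequality, its length is at least $1-1/t$. Let $z_i(v)$ be the length of $\Theta_i\cap[0,y_i(v))$.

For $0\le\tau<1-1/t$, set $A_i(\tau)=\{v:z_i(v)>\tau\}$. There is a $\theta\in\Theta_i$ for which $\Theta_i\cap[0,\theta)$ has length $\tau$, and $A_i(\tau)=L_i(\theta)$ for this $\theta$. Hence $A_i(\tau)$ is $i$-isolating and has capacity at most $tf_i$.

Let $z=\max_{i\ne j}z_i$ and $A_j(\tau)=\{v:z(v)\le\tau\}$. This is the complement of the union of the other sets, so it is $j$-isolating. Since $|z_i(u)-z_i(v)|\le|y_i(u)-y_i(v)|$, inequality (2) gives
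$$\int_0^{1-1/t}\delta(A_j(\tau))\,d\tau\le\sum_{uv\in E}c(uv)\,|z(u)-z(v)|\le\frac12\sum_if_i.$$
So some $\tau$ gives the required bound on $\delta(A_j(\tau))$. There are at most $n$ different sets $A_j(\tau)$ to try. Lemma 1 finishes the proof. □

*Proof (of Theorem 7).* Let $c_{\min}$ be the smallest positive capacity, and fix a small rational $\epsilon'>0$. Enumerate the vectors $B$ whose entries are either 0 or of the form $c_{\min}(1+\epsilon')^h$, for integers $h\geq 0$, and are at most $(1+\epsilon')c(E)$. For fixed $k$ there are polynomially many. One of them dominates the capacity vector of an optimal solution and exceeds it by a factor of at most $1+\epsilon'$ in each coordinate.

For each $B$ that admits a fractional multiway cut with $f_i\le B_i$, apply Lemma 5 with an index $j$ such that $N(e_j)=\nu$. By monotonicity and the triangle inequality, the result has norm at most
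$$tN(B)+\frac{t}{2(t-1)}\,\nu\sum_iB_i\le\Big(t+\frac{t\kappa}{2(t-1)}\Big)N(B).$$
At $t=1+\sqrt{\kappa/2}$ the factor equals $(1+\sqrt{\kappa/2})^2$. We use a nearby rational $t$ and return the best cut found.

For hardness, let $\alpha<(\kappa-1)/2$, and let $a$ attain $\kappa$ with $\sum_ia_i=1$, so that $\nu=\kappa N(a)$. Take the star with $\lambda_i=a_i/2$ and $q_i=a_i$. It has $D_i=(1-a_i)/2$ and $b_i=a_i(1-a_i)\le a_i$. Since $a_iN(e_i)\le N(a)$, for every $i$ we have
$$D_iN(e_i)\ge\frac{\nu-N(a)}2=\frac{\kappa-1}2N(a)>\alpha N(a).$$
Choose $B_i>a_i$ so close to $a_i$ that $R_i=\alpha N(B)/N(e_i)$ is less than $D_i$ for all $i$. On a graph that has a multiway cut within the bounds $B$, an $\alpha$-approximation returns a cut of norm at most $\alpha N(B)$. Such a cut has $\delta(S_i)\le R_i$ for all $i$, so Lemma 4 applies. □
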